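# A short proof of the high-dimensional limit of random-walk conditional sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC) algorithm of Finke and Thiery (2023) updates the $T$ latent states of a time-series model using $N$ local proposals per state. Their main theorem states that, for product targets, the law of the particle genealogy has a non-degenerate limit as the state dimension $D$ grows, uniformly over sets of reference paths whose probability tends to one. We prove this theorem in under a page, from one Taylor expansion and the strong law of large numbers. The proof needs no central limit theorem, no uniform remainder estimates and no prior description of the good reference paths. It covers backward sampling and forced moves at once, uses weaker moment assumptions and gives almost-sure convergence. The limits of the acceptance rates and of the expected squared jumping distance follow in a few lines. Under the original assumptions, we also show that the mean error is $O(D^{-1/2})$.

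*MSC2020 subject classifications:* Primary 65C05; secondary 60F15, 65C35, 65C40.

*Keywords and phrases:* conditional particle filter; genealogy; Markov chain Monte Carlo; scaling limit; state-space model.

## 1. Introduction

### 1.1. Summary

This work concerns Markov chain Monte Carlo (MCMC) methods for the $T$ latent states of a state-space model when the dimension $D$ of each state is large. Finke and Thiery (2023) showed that the iterated conditional sequential Monte Carlo (i-CSMC) algorithm of Andrieu, Doucet and Holenstein (2010) stops moving in this regime unless it is given exponentially many particles. As a remedy, they introduced the i-RW-CSMC algorithm. At each time step, it places $N$ particles near the current state of the chain, the *reference path*, using Gaussian steps with variance of order $1/D$.

Their main theorem, Proposition 4.5, identifies the limit as $D\to\infty$ of the joint law of the ancestor indices and the indices of the new reference path. The limit holds in total variation and conditionally on the old reference path. It implies that the acceptance rates and the expected squared jumping distance have positive limits (their Corollary 4.6 and Proposition 4.7). The original proof takes four lemmata and about six pages. Result numbers refer to arXiv:2108.10277, where this proof is Appendix C.5; it is Appendix D.5 of the revised manuscript.

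We give a direct proof based on three observations.

1. The selection steps see the particles only through a finite array of log-weights, one for each pair of particles at consecutive times. In every variant of the algorithm, the probability of a given genealogy is a bounded continuous function of this array.
2. Draw the reference path from the target, using one infinite sequence of spatial components for all $D$. The non-linear part of the array is then an average of independent and identically distributed (IID) variables, up to a vanishing error. It converges almost surely, and almost-sure convergence survives conditioning on the reference path.
3. Given the reference path, the linear part of the array is exactly Gaussian, and its covariance is another IID average.

The good reference paths are chosen at the very end, as a level set of the error. No estimate therefore has to hold uniformly over them. Table 1 shows what this removes.

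**Table 1.** *Ingredients of the two proofs.*

| Task | Finke and Thiery (2023) | This work |
|---|---|---|
| Good reference paths | Five empirical statistics per time step; law of the iterated logarithm; fourth-moment bound on maxima | Markov's inequality |
| Non-linear terms | Ten families of remainders, each bounded uniformly | One remainder; strong law |
| Linear terms | Renormalisation; Cramér–Wold device; triangular-array central limit theorem with a Lindeberg condition | Exact Gaussian law; strong law |
| From weights to genealogies | Lipschitz bounds and a telescoping sum; forced-move case omitted | Continuity; all variants at once |

### 1.2. Related work

Scaling limits for random-walk proposals go back to Roberts, Gelman and Gilks (1997), who treat the case $N=T=1$. The second-order expansion comes from that work, as does the use of the exact conditional Gaussian law of its linear term. Bédard, Douc and Moulines (2012) treat multiple proposals, and the proof of Finke and Thiery (2023) extends their argument to $T>1$. As Finke and Thiery report, Malory (2021) studies a related sampler for targets that are independent over time. We know of no other proof of the theorem considered here.

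The closest precedent for our formulation is Zanella, Bédard and Kendall (2017, Lemma 17 of the arXiv version). For $N=T=1$, they construct all dimensions on one probability space and obtain the conditional limit of the acceptance ratio for almost every infinite sequence of components. We borrow this viewpoint. Their result, like that of Durmus et al. (2017), needs less smoothness than ours but concerns a single accept–reject step.

Dobson, Sanz-Serna and Zygalakis (2026) give a short, general treatment of the *averaged* acceptance probability of a single proposal; see also Vogrinc and Kendall (2021). They combine a triangular-array central limit theorem with the fact that the limiting log-acceptance ratio has mean equal to minus half its variance. Here we need a conditional statement, and that identity fails for the resampling weights (see the example in Section 3.1).

Finally, the idea that the particles define a finite hidden Markov model on which the selection steps act is due to Neal (2003). Finke and Thiery use it to explain the validity of their algorithm. We use the log-potentials of this finite model as the one object whose limit must be found.

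### 1.3. Contributions and structure

The limit theorem, the limiting law and their consequences belong to Finke and Thiery. Our contribution is the proof, together with the strengthenings listed below.

**Section 2** recalls the algorithm and writes it in terms of the array of log-weights.

**Section 3** contains the main results, which are proved there and in Appendix A.

* *Proposition 3.1* is the convergence of the law of the genealogies, under weaker assumptions and with an additional almost-sure statement. Its whole proof is Appendix A.1.
* *Corollary 3.2* and *Proposition 3.3* deduce the limits of the acceptance rates and of the expected squared jumping distance.
* *Proposition 3.4* adds a rate of convergence. No other result depends on it.

**Section 4** treats the companion result on the breakdown of the i-CSMC algorithm, so that both sides of the comparison are proved here. The proof, in Appendix B, condenses the original one.

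### 1.4. Notation and conventions

Put $[n]:=\{1,\dots,n\}$ and $[n]_0:=[n]\cup\{0\}$. We write $\mathbf 1_N$ for the vector of ones, $\mathbf I_N$ for the identity matrix and $\otimes$ for the Kronecker product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or array, and $\|P-P'\|_{\mathrm{TV}}:=\sup_B|P(B)-P'(B)|$. The integral of $f$ under $\pi$ is $\pi(f)$, and $\partial_t$ is the derivative with respect to $x_t$. Arguments and terms with time index $0$ are dropped unless we define them.

Convergence in distribution is written $\Rightarrow$. We use two textbook facts about it. Centred Gaussian vectors, possibly degenerate, converge in distribution when their covariance matrices converge. If $Y_D\Rightarrow Y$ and $R_D$ converges almost surely to a constant $r$, then $Y_D+R_D\Rightarrow Y+r$ (Slutsky's lemma).

For $h=h^{0:N}\in\mathbb R^{N+1}$, define probability vectors $\Psi(h)$ and $\Phi(h)$ on $[N]_0$ by

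$$
\Psi^n(h):=\frac{e^{h^n}}{\sum_{j=0}^N e^{h^j}}\quad(n\in[N]_0),\qquad
\Phi^n(h):=\frac{e^{h^n}}{\sum_{j=0}^N e^{h^j}-e^{h^0\wedge h^n}}\quad(n\in[N]),
$$

and $\Phi^0:=1-\sum_{n=1}^N\Phi^n$. These are the Boltzmann and Rosenbluth–Teller selection functions. Both are continuous, and neither changes when a constant is added to all entries of $h$.

## 2. Existing methodology: the i-RW-CSMC algorithm

### 2.1. Feynman–Kac model

Let $m_1$ be a probability density on $\mathbb R$, let $m_2,\dots,m_T$ be Markov transition densities on $\mathbb R$, and let $G_1,\dots,G_T\colon\mathbb R\to(0,\infty)$ be measurable. We suppose that they define a probability density

$$
\pi(x_{1:T})\propto\prod_{t=1}^T m_t(x_{t-1},x_t)\,G_t(x_t)
$$

on $\mathbb R^T$. Write $w_t(x_{t-1},x_t):=\log m_t(x_{t-1},x_t)+\log G_t(x_t)$ and $w_{T+1}:=0$. We also regard $w_t$ as a function on $\mathbb R^T$.

A path of the $D$-dimensional model is a matrix $\mathbf x=(x_{t,d})\in\mathbb R^{T\times D}$. Its rows $\mathbf x_t$ are the states and its columns $x_{1:T,d}$ are the spatial components. We work in the regime of Finke and Thiery and keep their labels for the assumptions.

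**A1** The $D$-dimensional transition densities and potentials are $\mathbf m_t(\mathbf x_{t-1},\mathbf x_t)=\prod_{d=1}^D m_t(x_{t-1,d},x_{t,d})$ and $\mathbf G_t(\mathbf x_t)=\prod_{d=1}^D G_t(x_{t,d})$.

The target distribution is then $\pi^{\otimes D}$.

### 2.2. Description of the algorithm

#### 2.2.1. Basic algorithm

Fix scale factors $\ell_1,\dots,\ell_T>0$ and put $\Sigma:=\frac12(\mathbf I_N+\mathbf 1_N\mathbf 1_N^{\mathsf T})$, a matrix with unit diagonal. Given a reference path $\mathbf x$, the particles $\mathbf Z_t^n=Z^n_{t,1:D}$ are generated by the proposal of Tjelmeland (2004):

$$
Z_{t,d}^n:=x_{t,d}+\frac{U_{t,d}^n}{\sqrt D},\qquad U_{t,d}^0:=0,\qquad U_{t,d}^{1:N}\sim\mathrm N(0,\ell_t\Sigma),
\tag{1}
$$

independently over $(t,d)$. For $t\in[T]$ and $i,j\in[N]_0$, define the *edge log-weight*

$$
H_{t,D}^{i,j}:=\sum_{d=1}^D\big[w_t(Z_{t-1,d}^i,Z_{t,d}^j)-w_t(x_{t-1,d},x_{t,d})\big].
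\tag{2}
$$

These numbers are finite under the assumptions of Section 3. They form an array $H_D$ with $T(N+1)^2$ entries, whatever the value of $D$. The selection steps can be run on any real array of this shape.

**Algorithm 1** (selection of indices). Given $h=(h_t^{i,j})$, put $A_0^n:=0$ for $n\in[N]_0$.

1. For $t=1,\dots,T-1$, put $A_t^0:=0$ and draw $A_t^1,\dots,A_t^N$ independently from $\Psi\big(\{h_t^{A_{t-1}^n,n}\}_{n=0}^N\big)$.
2. Draw $K_T$ from $\Psi\big(\{h_T^{A_{T-1}^n,n}\}_{n=0}^N\big)$.
3. For $t=T-1,\dots,1$, put $K_t:=A_t^{K_{t+1}}$.

One i-RW-CSMC update generates the particles (1), runs Algorithm 1 with $h=H_D$, and returns the path $(\mathbf Z_1^{K_1},\dots,\mathbf Z_T^{K_T})$.

This is Algorithm 3 of Finke and Thiery. Indeed, the particles do not depend on the ancestor indices, so they may all be drawn first. Moreover, $\exp H_{t,D}^{i,j}$ equals their weight $\mathbf m_t(\mathbf Z_{t-1}^i,\mathbf Z_t^j)\mathbf G_t(\mathbf Z_t^j)$ up to a factor that does not depend on $(i,j)$.

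#### 2.2.2. Extensions

*Forced move* (Liu, 1996; Chopin and Singh, 2013). Step 2 uses $\Phi$ in place of $\Psi$.

*Backward sampling* (Whiteley, 2010). Step 3 instead draws $K_t$ from

$$
\Psi\big(\{h_t^{A_{t-1}^n,n}+h_{t+1}^{n,K_{t+1}}\}_{n=0}^N\big).
\tag{3}
$$

For $h=H_D$, these are the usual backward-sampling probabilities, because the extra factor $\mathbf G_{t+1}(\mathbf Z_{t+1}^{K_{t+1}})$ does not depend on $n$.

All results below hold with neither, either or both of these extensions.

#### 2.2.3. Induced law of the genealogies

We call $\Gamma:=(A_{1:T-1},K_{1:T})$ the *genealogy*. It takes finitely many values. Let $Q(h,\gamma)$ be the probability that Algorithm 1 with input $h$ produces $\Gamma=\gamma$.

Fix $\gamma$. Then $Q(h,\gamma)$ is a finite product. Each factor is either an indicator that does not involve $h$, or an entry of $\Psi$ or $\Phi$ evaluated at a fixed linear function of $h$. Hence

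$$
Q(\,\cdot\,,\gamma)\ \text{is continuous and takes values in }[0,1].
\tag{4}
$$

The law of the genealogy in one update from $\mathbf x$ is $P_{D,\mathbf x}(\gamma):=\mathbb E[Q(H_D,\gamma)]$, where the expectation is over the noise in (1).

## 3. Stability in high dimensions

In this section, $T$, $N$ and $\ell_{1:T}$ are arbitrary but fixed. Finke and Thiery impose the following condition for every $t\in[T]$.

**C1** The function $w_t$ is of class $C^2$. The derivatives $\partial_t^2w_t$, $\partial_t^2w_{t+1}$ and $\partial_t\partial_{t+1}w_{t+1}$ are bounded and Lipschitz, and $\pi(|\partial_tw_t|^4+|\partial_tw_{t+1}|^4)<\infty$.

We need only the following consequence of **C1**, again for every $t\in[T]$.

**C0** The function $w_t$ is of class $C^2$, its Hessian is Lipschitz, and $\pi(\|\nabla w_t\|^2+\|\nabla^2w_t\|)<\infty$.

### 3.1. Non-degenerate limiting law of the genealogies

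Put $s_t:=(\partial_tw_t,\partial_tw_{t+1})^{\mathsf T}$ and $C_t:=\pi(s_ts_t^{\mathsf T})$. Let $(V_t,W_t)=(V_t^{1:N},W_t^{1:N})$, $t\in[T]$, be independent Gaussian vectors with

$$
\mathbb E[V_t^n]=\frac{\ell_t}2\pi(\partial_t^2w_t),\qquad
\mathbb E[W_t^n]=\frac{\ell_t}2\pi(\partial_t^2w_{t+1}),\qquad
\operatorname{var}\begin{bmatrix}V_t\\W_t\end{bmatrix}=\ell_t\,C_t\otimes\Sigma.
\tag{5}
$$

With $V_t^0=W_t^0=W_0^n:=0$, define an array $H$ and a law $P$ by

$$
H_t^{i,j}:=W_{t-1}^i+V_t^j,\qquad P(\gamma):=\mathbb E[Q(H,\gamma)].
$$

For $h=H$, Steps 1 and 2 of Algorithm 1 use the log-weights $V_t^n+W_{t-1}^{A_{t-1}^n}$. The backward step (3) uses $V_t^n+W_t^n+W_{t-1}^{A_{t-1}^n}$, since the common term $V_{t+1}^{K_{t+1}}$ cancels. Thus $P$ is exactly the limiting law in Finke and Thiery (2023, Section 4.2.1).

**Example** (no mean–variance identity). Take $T=2$ and, up to constants, $w_1=-x_1^2/2$ and $w_2=-(x_2-x_1)^2/2-x_2^2/2$. The first marginal of $\pi$ is $\mathrm N(0,2/3)$. So $V_1^n$ has mean $-\ell_1/2$ and variance $2\ell_1/3$. Unlike for a Metropolis log-ratio, the mean is not minus half the variance. ◁

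### 3.2. Convergence to the non-degenerate limit

Define the error at a reference path, and its mean, by

$$
\Delta_D(\mathbf x):=\|P_{D,\mathbf x}-P\|_{\mathrm{TV}},\qquad \varepsilon_D:=\pi^{\otimes D}(\Delta_D).
$$

Part 2 of the next result (proved in Appendix A.1) is Proposition 4.5 of Finke and Thiery, with **C1** relaxed to **C0**.

**Proposition 3.1** (convergence of the law of the genealogies). *Let $T,N\in\mathbb N$ and assume **A1** and **C0**.*

1. *Let $X_1,X_2,\ldots\in\mathbb R^T$ be IID with law $\pi$, and let $\mathbf X^D$ be the path with columns $X_1,\dots,X_D$. Then $\Delta_D(\mathbf X^D)\to0$ almost surely, and $\varepsilon_D\to0$.*
2. *There are Borel sets $F_D\subseteq\mathbb R^{T\times D}$ such that*

$$
\lim_{D\to\infty}\pi^{\otimes D}(F_D)=1\qquad\text{and}\qquad\lim_{D\to\infty}\,\sup_{\mathbf x\in F_D}\Delta_D(\mathbf x)=0.
$$

Let $\alpha_{D,\mathbf x}(t):=P_{D,\mathbf x}(K_t\ne0)$ be the acceptance rate at time $t$, and let $\alpha(t):=P(K_t\neq0)$.

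**Corollary 3.2** (stability of the acceptance rates). *Assume **A1** and **C0**. For every $t\in[T]$, we have $\alpha(t)>0$ and*

$$
\lim_{D\to\infty}\,\sup_{\mathbf x\in F_D}|\alpha_{D,\mathbf x}(t)-\alpha(t)|=0.
$$

*Proof.* The difference is at most $\Delta_D(\mathbf x)$. For positivity, let $\gamma$ be the genealogy in which all $K_s$, and all $A_s^n$ with $n\ne0$, equal $1$. Since $\Psi^1$ and $\Phi^1$ are strictly positive, $Q(h,\gamma)>0$ for every $h$. Hence $\alpha(t)\ge P(\gamma)>0$. ∎

The expected squared jumping distance at time $t$ is $\mathrm{ESJD}_D(t):=\mathbb E\|\mathbf Z_t^{K_t}-\mathbf Z_t^0\|^2$, where the reference path is drawn from $\pi^{\otimes D}$. The following result is proved in Appendix A.2.

**Proposition 3.3** (stability of the ESJD). *Assume **A1** and **C0**. For every $t\in[T]$,*

$$
|\mathrm{ESJD}_D(t)-\ell_t\alpha(t)|\le\ell_t\big(N\sqrt{2/D}+\varepsilon_D\big)\longrightarrow0.
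$$

### 3.3. Rate of convergence

The parts of **C1** that we have not used so far are enough to give a rate (proved in Appendix A.3).

**Proposition 3.4** (rate of convergence). *Under **A1** and **C1**, $\varepsilon_D=O(D^{-1/2})$. In particular, $\mathrm{ESJD}_D(t)=\ell_t\alpha(t)+O(D^{-1/2})$.*

## 4. Curse of dimension for the i-CSMC algorithm

The i-CSMC algorithm also fixes $\mathbf Z_t^0=\mathbf x_t$ and $A_t^0=0$. It draws each other particle $\mathbf Z_t^n$ from $\mathbf m_t(\mathbf Z_{t-1}^{A_{t-1}^n},\,\cdot\,)$, conditionally independently. The indices are selected as in Algorithm 1, but with log-weights $\log\mathbf G_t(\mathbf Z_t^n)$ in Steps 1 and 2. Backward sampling uses the log-weights $\log\mathbf G_t(\mathbf Z_t^n)+\log\mathbf m_{t+1}(\mathbf Z_t^n,\mathbf Z_{t+1}^{K_{t+1}})$.

Where $\pi(x_{1:T})>0$, define

$$
\rho_t(x_{1:T}):=\frac{\int m_t(x_{t-1},z)G_t(z)\,\mathrm dz}{G_t(x_t)},\qquad
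\beta_t(x_{1:T}):=\frac{\int m_t(x_{t-1},z)G_t(z)m_{t+1}(z,x_{t+1})\,\mathrm dz}{G_t(x_t)\,m_{t+1}(x_t,x_{t+1})}.
$$

In this notation, the assumptions of Finke and Thiery read as follows.

**A2** $\pi(\log\rho_t)<0$ for all $t\in[T]$.

**A3** $\pi(\log\beta_t)<0$ for all $t\in[T-1]$.

**Proposition 4.1** (curse of dimension). *Assume **A1** and **A2**. If backward sampling is used, also assume **A3**. There are a constant $\kappa>0$ and Borel sets $F_D'$, neither depending on $N$, such that $\pi^{\otimes D}(F_D')\to1$ and an i-CSMC update from any $\mathbf x\in F_D'$ satisfies*

$$
\mathbb P(\text{some entry of }\Gamma\text{ is non-zero})\le2TN^2e^{-\kappa D}.
$$

The left-hand side is the total variation distance between the law of $\Gamma$ and the point mass at zero. It vanishes uniformly on $F'_D$ whenever $\log N=o(D)$. This is Proposition 2.2 of Finke and Thiery.

## 5. Conclusion

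*Comparison with the original proof.* The original proof fixes a deterministic sequence of reference paths. It must therefore list in advance every property of a typical path that will be needed, and carry these properties through each estimate. Keeping the path random until the last step leaves this work to the strong law.

*Limitations.* We use that the proposals are Gaussian. We also keep $T$ fixed, so the argument does not address the conjecture of Finke and Thiery on stability as $T\to\infty$.

*Extensions.* The proof of Proposition 3.1 uses no property of the selection steps other than (4). It applies unchanged to any resampling or path-selection rule whose outcome probabilities are continuous functions of the edge log-weights. Invariance of the target under such a rule has to be checked separately.

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B* **72** 269–342.

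Bédard, M., Douc, R. and Moulines, E. (2012). Scaling analysis of multiple-try MCMC methods. *Stochastic Process. Appl.* **122** 758–786.

Chopin, N. and Singh, S. S. (2013). On the particle Gibbs sampler. arXiv:1304.1887v1.

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Durmus, A., Le Corff, S., Moulines, E. and Roberts, G. O. (2017). Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* **54** 1233–1260.

Finke, A. and Thiery, A. H. (2023). Conditional sequential Monte Carlo in high dimensions. *Ann. Statist.* **51** 437–463. arXiv:2108.10277.

Liu, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83** 681–682.

Malory, S. (2021). *Bayesian inference for stochastic processes.* PhD thesis, Lancaster University.

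Neal, R. M. (2003). Markov chain sampling for non-linear state space models using embedded hidden Markov models. arXiv:math/0305039.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

Tjelmeland, H. (2004). Using all Metropolis–Hastings proposals to estimate mean values. Technical report, Norwegian University of Science and Technology.

Vogrinc, J. and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* **31** 972–1019.

Whiteley, N. (2010). Discussion of "Particle Markov chain Monte Carlo methods". *J. R. Stat. Soc. Ser. B* **72** 306–307.

Zanella, G., Bédard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* **127** 4053–4082. arXiv:1606.01528.

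## Appendix A: Details for Section 3

### A.1. Proof of Proposition 3.1

Let $X=(X_d)_{d\ge1}$ be as in the statement. Independently of $X$, draw the noise $U=(U_{t,d}^n)$ of (1) for all $d\ge1$. For each $D$, build $H_D$ from the first $D$ components of $X$ and $U$. Then $P_{D,\mathbf X^D}(\gamma)=\mathbb E[Q(H_D,\gamma)\mid X]$.

Split $H_D=L_D+R_D$, where $L_D$ is the first-order Taylor term of (2):

$$
L_{t,D}^{i,j}:=W_{t-1,D}^i+V_{t,D}^j,\qquad
\begin{bmatrix}V_{t,D}^n\\W_{t,D}^n\end{bmatrix}:=\frac1{\sqrt D}\sum_{d=1}^Ds_t(X_d)\,U_{t,d}^n,\qquad W_{0,D}^i:=0.
$$

*Non-linear part.* Fix $(t,i,j)$. Put $\xi_d:=(U_{t-1,d}^i,U_{t,d}^j)^{\mathsf T}$, and let $\nabla^2w_t$ be the Hessian in $(x_{t-1},x_t)$. For $t=1$, the first coordinate is dropped. Since the Hessian is Lipschitz, Taylor's theorem gives a constant $c$ such that

$$
\Big|R_{t,D}^{i,j}-\frac1{D}\sum_{d=1}^D\tfrac12\,\xi_d^{\mathsf T}\nabla^2w_t(X_d)\,\xi_d\Big|\le\frac c{\sqrt D}\cdot\frac1D\sum_{d=1}^D\|\xi_d\|^3 .
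\tag{6}
$$

Both averages have integrable IID terms that do not depend on $D$, so the strong law applies to them. The two coordinates of $\xi_d$ are centred, independent of each other and independent of $X_d$. The mixed derivative therefore contributes nothing to the mean, and by (5), almost surely,

$$
R_{t,D}^{i,j}\longrightarrow\frac{\ell_{t-1}}2\pi(\partial_{t-1}^2w_t)\,\mathbb I\{i\ne0\}+\frac{\ell_t}2\pi(\partial_t^2w_t)\,\mathbb I\{j\ne0\}=\mathbb E[H_t^{i,j}].
\tag{7}
$$

*Linear part.* Given $X$, the vector $(V_{t,D}^{1:N},W_{t,D}^{1:N})$ is a linear function of the Gaussian noise at time $t$. These vectors are thus conditionally independent over $t$, centred and Gaussian, with covariance $\ell_t\,C_{t,D}\otimes\Sigma$. Here, by the strong law, almost surely,

$$
C_{t,D}:=\frac1D\sum_{d=1}^Ds_t(X_d)s_t(X_d)^{\mathsf T}\longrightarrow C_t .
\tag{8}
$$

*Conclusion.* By Fubini's theorem, almost every value of $X$ is such that (8) holds and (7) holds for almost every $U$. Fix such a value, so that only $U$ is random. Then $L_D\Rightarrow H-\mathbb E[H]$ by (5) and (8), while $R_D\to\mathbb E[H]$ almost surely by (7). Slutsky's lemma gives $H_D\Rightarrow H$. By (4), and since there are finitely many genealogies,

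$$
\Delta_D(\mathbf X^D)=\frac12\sum_\gamma\big|\mathbb E[Q(H_D,\gamma)\mid X]-\mathbb E[Q(H,\gamma)]\big|\longrightarrow0.
$$

As $\Delta_D\le1$, dominated convergence gives $\varepsilon_D\to0$. This proves Part 1.

For Part 2, take $F_D:=\{\mathbf x:\Delta_D(\mathbf x)\le\sqrt{\varepsilon_D}\}$. By Markov's inequality, $\pi^{\otimes D}(F_D)\ge1-\sqrt{\varepsilon_D}$. ∎

### A.2. Proof of Proposition 3.3

For $n\in[N]$, the variable $S^n:=\|\mathbf Z_t^n-\mathbf Z_t^0\|^2=D^{-1}\sum_{d=1}^D(U_{t,d}^n)^2$ has mean $\ell_t$ and variance $2\ell_t^2/D$. Hence

$$
\big|\mathrm{ESJD}_D(t)-\ell_t\,\mathbb P(K_t\ne0)\big|=\Big|\sum_{n=1}^N\mathbb E\big[(S^n-\ell_t)\,\mathbb I\{K_t=n\}\big]\Big|\le N\ell_t\sqrt{2/D}.
$$

Averaging over the reference path gives $|\mathbb P(K_t\neq0)-\alpha(t)|\le\varepsilon_D$, which tends to zero by Proposition 3.1. ∎

### A.3. Proof of Proposition 3.4

We keep the notation of Appendix A.1.

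First, $Q(\,\cdot\,,\gamma)$ is Lipschitz. For $n\in[N]$, the denominator of $\Phi^n$ equals $e^{h^0\vee h^n}+\sum_{j\notin\{0,n\}}e^{h^j}$. Changing every $h^j$ by at most $\delta$ therefore changes $\log\Phi^n$ by at most $2\delta$, and the same is true for every $\log\Psi^n$. Since $\exp$ is $1$-Lipschitz on $(-\infty,0]$, these entries of $\Phi$ and $\Psi$ are Lipschitz, and hence so is $\Phi^0$. A finite product of $[0,1]$-valued Lipschitz functions is Lipschitz.

Next, take independent standard Gaussian vectors $\zeta_1,\dots,\zeta_T\in\mathbb R^{2N}$, independent of $X$. The conditional law of $(V_{t,D}^{1:N},W_{t,D}^{1:N})_{t\in[T]}$ is that of $\big(\sqrt{\ell_t}\,(C_{t,D}^{1/2}\otimes\Sigma^{1/2})\zeta_t\big)_{t\in[T]}$. Replacing $C_{t,D}$ by $C_t$ gives the centred version of $(V_t,W_t)_{t\in[T]}$. We first replace $R_D$ by $\mathbb E[H]$ in $\mathbb E[Q(L_D+R_D,\gamma)\mid X]$ and then use this coupling. This yields, for a constant $c'$,

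$$
\varepsilon_D\le c'\Big(\mathbb E\big\|R_D-\mathbb E[H]\big\|+\sum_{t=1}^T\mathbb E\big\|C_{t,D}^{1/2}-C_t^{1/2}\big\|\Big).
$$

The first term is $O(D^{-1/2})$ by (6), because the quadratic forms there have finite variance when the Hessians are bounded.

For the second term, let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $C_{t,D}^{1/2}$ and $C_t^{1/2}$, with eigenvalues $\lambda_i\geq0$ and $\mu_j\ge0$. Then

$$
u_i^{\mathsf T}(C_{t,D}-C_t)v_j=(\lambda_i+\mu_j)\,u_i^{\mathsf T}\big(C_{t,D}^{1/2}-C_t^{1/2}\big)v_j .
$$

If $\mu_j=0$, then $s_t^{\mathsf T}v_j=0$ holds $\pi$-almost everywhere, so almost surely both square roots annihilate $v_j$. Summing squares over $i$ and $j$ gives, almost surely,

$$
\big\|C_{t,D}^{1/2}-C_t^{1/2}\big\|\le c_t\,\|C_{t,D}-C_t\|,
$$

where $c_t$ is the reciprocal of the smallest positive $\mu_j$, or zero if there is none. Finally, $\mathbb E\|C_{t,D}-C_t\|^2\le\pi(\|s_t\|^4)/D$, and $\pi(\|s_t\|^4)<\infty$ by **C1**. So $\varepsilon_D=O(D^{-1/2})$. The claim about the ESJD follows from Proposition 3.3. ∎

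## Appendix B: Details for Section 4

### B.1. Proof of Proposition 4.1

We use the first-moment bound of Finke and Thiery, applied to all index draws at once.

Set every index to zero in the joint law of the particles and indices. This gives

$$
\mathbb P(\Gamma=0)=\mathbb E_0\Big[\prod_r(1-p_r)\Big]\ge1-\sum_r\mathbb E_0[p_r].
$$

Under $\mathbb E_0$, the particles $\mathbf Z_t^n$ with $n\in[N]$ are independent with densities $\mathbf m_t(\mathbf x_{t-1},\,\cdot\,)$. The label $r$ runs over the random index draws, and $p_r$ is the probability, as a function of the particles, that draw $r$ is non-zero when all earlier draws are zero.

For $n\in[N]$, both $\Psi^n(h)$ and $\Phi^n(h)$ are at most $e^{h^n-h^0}$. Hence $\mathbb E_0[p_r]\le N\prod_{d}\rho_t(x_{1:T,d})$ for each of the at most $N$ draws at time $t$ in Steps 1 and 2. Likewise, $\mathbb E_0[p_r]\le N\prod_d\beta_t(x_{1:T,d})$ for the backward draw at time $t$. Therefore

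$$
\mathbb P(\Gamma\ne0)\le N^2\sum_{t=1}^T\prod_{d=1}^D\rho_t(x_{1:T,d})+N\sum_{t=1}^{T-1}\prod_{d=1}^D\beta_t(x_{1:T,d}),
\tag{9}
$$

where the second sum appears only with backward sampling.

Choose $\kappa>0$ such that $-\kappa$ strictly exceeds all the means in **A2** and, if it is assumed, in **A3**. Let $F_D'$ be the set of paths of positive target density on which every product in (9) is at most $e^{-\kappa D}$. The law of large numbers, applied to the logarithms of these products, gives $\pi^{\otimes D}(F_D')\to1$. On $F_D'$, the right-hand side of (9) is at most $2TN^2e^{-\kappa D}$. ∎
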